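# A Discounted Partially Observable Stochastic Game with No Computable Stagewise Approximate Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a finite, two-agent, general-sum partially observable stochastic game (POSG) in which no pair of algorithms can stay in approximate equilibrium at every stage. Call a strategy profile a *stagewise ε-equilibrium* if, for every stage $t$, no agent can gain more than ε, in expectation and discounted to stage $t$, by deviating from that stage on. There is a constant $\varepsilon_0>0$ such that, for every discount factor β, all stagewise $\varepsilon_0\beta$-equilibria of our game are uncomputable. The game has rational data, two observations per agent, and strictly positive transition and observation probabilities. For rational β, the oracles that compute such an equilibrium are exactly those of PA degree. At the same tolerance, no algorithm can take a general-sum POSG and approximate even the first move or the payoffs of some stagewise equilibrium. In contrast, for rational data, computable stagewise ε-equilibria exist in cooperative games and in two-agent zero-sum games. They exist in all games if a set of stages of density zero is excused.

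## 1. Introduction

Hansen, Bernstein and Zilberstein [11] showed how to apply dynamic programming to a finite-horizon POSG. Their algorithm builds reduced sets of policy trees, from which an equilibrium can then be selected. They proposed to treat infinite-horizon discounted games by policy iteration over finite-state controllers, and left open whether value iteration is possible. Methods with guarantees have since been developed for cooperative games [3, 6] and zero-sum games [8]. The question remains whether general-sum POSGs can be solved in the sense in which discounted partially observable Markov decision processes (POMDPs) can.

One kind of approximation is easy. An equilibrium of a long finite truncation, followed by arbitrary play, is an ε-Nash equilibrium of the discounted game [9]. But once the agents pass the truncation point, they have no reason to follow it. Value iteration and policy iteration for POMDPs give a policy that remains nearly optimal however long it has been running. We study a weak multi-agent version of this guarantee, which asks that the *expected* gain from deviating be small at each stage. Every exact Nash equilibrium has this property, so solutions always exist.

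In this paper, we show that they can all be uncomputable.

- In one fixed two-agent game, for every discount factor and at a positive tolerance, every such solution is uncomputable (Theorem 1). For rational discount factors we determine exactly which oracles suffice (Corollary 1). Finite-state controllers fail even with arbitrary real probabilities (Corollary 2).
- At that tolerance, no algorithm can take a two-agent game and approximate the first move or the value of any such solution (Theorem 2). So no form of value iteration or policy iteration can terminate with this guarantee on all general-sum POSGs.

Both results hold when every transition and observation has positive probability. The restrictions to general-sum games and to all stages are needed, in the sense made precise by Theorem 3. Our results do not limit approximation measured only from the start of the game.

In our game, the agents are paid to forecast each other's past, present and future actions. An integer $j$ is stored by making an action depend on the $j$th observation, and this encoding can be cleaned of errors at every stage. Forecasts of the past then force a computation that runs forward in time. Forecasts of the future carry its results backward, so that the agents must commit to the output of each program before it halts.

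The main difficulty is that the backward process has no initial condition. It could consist of noise forever, or drift between answers. We overcome this by storing all outstanding answers as one position on a path, and by giving a noise-tolerant procedure that returns arbitrary states to the path.

### 1.1. Related work

Madani, Hanks and Condon [20] proved that exact threshold questions for discounted POMDPs are undecidable, as is approximation in undiscounted problems. For one agent, discounting together with a positive tolerance removes the difficulty. Mixing assumptions are another standard remedy. They yield nearly optimal finite-memory policies in POMDPs [15] and approximations of the uniform value in zero-sum hidden stochastic games [4]. Under further structural assumptions, they yield approximate equilibria based on truncated histories [14, 26]. Our result holds with discounting, a positive tolerance and mixing all present.

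Rabin [24] found games with computable rules and no computable winning strategy, and Nachbar and Zame [23] found computable strategies in discounted repeated games with no computable best response. The former games have infinitely many moves, and the latter still have computable equilibria. Hellman [12] and Simon and Tomkowicz [27] constructed Bayesian games without measurable approximate equilibria, using uncountable type spaces. We know of no earlier finite discounted game in which all approximately sequentially rational profiles are uncomputable.

Several ingredients are borrowed. Simulating circuits by games is standard [5]. Quadratic imitation payoffs appear in [1], and Rubinstein [25] combined them with error-correcting codes. Our encoding of integers is the long code [2]. The procedure that returns states to a path was suggested by the fixed-point constructions of Lin and Sternfeld [19] and Hirsch, Papadimitriou and Vavasis [13]. Lemma 1 is in the spirit of Kihara's simply connected continua without computable points [16].

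## 2. Background

We review the model, define the solution concept, and state the facts from computability theory that we use.

### 2.1. Partially observable stochastic games

A POSG has finite sets of states, actions and observations, an initial state distribution, probabilities $P(s',\vec o\mid s,\vec a)$, and rewards $R_i(s,\vec a)\in[0,1]$. It is *rational* if all these numbers are rational, and *positive* if every $P(s',\vec o\mid s,\vec a)$ is positive.

Stages are numbered $t=0,1,\dots$. At stage $t$, an agent knows its $t$ observations and its own earlier actions. As in [11], strategies do not depend on rewards received. Agents randomize independently. For a discount factor $\beta\in(0,1)$, the value of a profile σ to agent $i$ is
$$V_i(\sigma)=\mathbb E\sum_{t\ge0}\beta^tR_i(s_t,\vec a_t).$$

We describe a strategy by its *realization plan* [17]. The stage-$t$ entries of the plan give, for each sequence of $t$ observations, the probability of each sequence of $t+1$ actions. Plans form a compact convex subset of $[0,1]^{\mathbb N}$. The value $V_i$ is continuous, and is linear in each agent's plan. Hence a Nash equilibrium exists [10].

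### 2.2. Stagewise equilibrium

The *regret at stage $t$* of a profile σ is
$$\max_i\ \sup_{\sigma_i'}\ \beta^{-t}\big(V_i(\sigma_i',\sigma_{-i})-V_i(\sigma)\big),$$
where $\sigma_i'$ ranges over the strategies that agree with $\sigma_i$ before stage $t$. A *stagewise ε-equilibrium* is a profile with regret at most ε at every stage.

Every Nash equilibrium is a stagewise 0-equilibrium. Approximate sequential rationality is usually defined by bounding the continuation gain after each history, or after each history of positive probability [18, 21]. Averaging over histories shows that those requirements imply ours. Our negative results therefore apply to them too.

### 2.3. Computability

A strategy is *computable* if an algorithm approximates each entry of its plan to any requested precision. This covers every randomized program that produces each action in finite time with probability one, whatever time and memory it uses. A strategy *computes* a function if the function can be computed from any oracle that supplies such approximations.

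Fix a standard numbering of programs without input. We say that program $n$ *outputs* $b\in\{0,1\}$ if it halts with that output. A *separator* is a total function $\mathbb N\to\{0,1\}$ whose value at $n$ is $b$ whenever program $n$ outputs $b$. A subset of $[0,1]^{\mathbb N}$ is *effectively closed* if its complement is the union of a computable list of basic open sets. We use the following classical facts [7, Chapter 2].

- No separator is computable.
- An oracle computes a separator if and only if it computes a point of every nonempty effectively closed set. Such oracles are said to have *PA degree*. They are also the oracles that compute a complete consistent extension of Peano arithmetic.
- If an effectively closed set has exactly one point, that point is computable.

The last two facts are usually stated for $\{0,1\}^{\mathbb N}$. They hold for $[0,1]^{\mathbb N}$ by binary expansion and by effective compactness, respectively. We also use the fact that counter machines, with increment, decrement and zero tests, compute all computable functions [22].

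## 3. A game with no computable stagewise equilibrium

We first encode the outputs of all programs in a sequence of paths. We then define a system of equations whose approximate solutions must follow these paths, and finally build a game that enforces the equations.

### 3.1. Labeled paths

In this subsection and in Section 3.3, a range of positions $[0,m]$ means the integers $0,\dots,m$, viewed as a path.

**Lemma 1** *Given $k\ge0$, an algorithm can generate integers $1=m_0<m_1<\cdots$, maps $p_n:[0,m_{n+1}]\to[0,m_n]$ and labelings $\ell_n:[0,m_n]\to\{0,1\}$ such that:*

*(a) $\ell_0(j)=j$, and $|p_n(j+1)-p_n(j)|\le1$ for all $n$ and $j$;*

*(b) if program $k+n$ outputs $b$, then $\ell_n\circ p_n\circ\cdots\circ p_{n'}$ is identically $b$ for some $n'\ge n$.*

**Proof:** Consider a finite graph $H$ with a binary vertex labeling for each index in a finite set $D$. Call $H$ *rich for $D$* if it is nonempty and connected and, for all $d\in D$ and $b\in\{0,1\}$, it has a subgraph $H_{d,b}$ on which label $d$ equals $b$ and which is rich for $D\setminus\{d\}$. For example, the path labeled $00,01,11,10,00$ is rich for its two labels. Two facts follow by induction on $|D|$.

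(i) Let $H'$ consist of two copies of $H$ with corresponding vertices joined, and let a new label record the copy. If $H$ is rich for $D$, then $H'$ is rich for $D$ together with the new label. The two copies serve for the new label, and the doubled graphs $(H_{d,b})'$ serve for the old ones.

(ii) If $H$ is rich for $D$, then some walk in $H$, viewed as a path with the inherited labels, is rich for $D$. For $D=\emptyset$, take one vertex. Otherwise take such a walk in each $H_{d,b}$, and join these walks using the connectivity of $H$.

Start with $[0,1]$ and $D=\{0\}$. Suppose that $[0,m_n]$ is rich for $D$. Run the programs $k+d$, $d\in D$, for $n$ steps. For each one that outputs a bit $b$, in turn, pass to the subgraph $H_{d,b}$ and remove $d$ from $D$.

Next apply (i) with new label $n+1$, and then (ii). Repeat the last vertex of the walk until its length $m_{n+1}$ exceeds $m_n$. This preserves richness. Let $p_n$ be the projection of the walk to $[0,m_n]$, and let $\ell_{n+1}$ be the new label.

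All choices can be made by finite search, and (a) is immediate. Every program $k+d$ that outputs a bit is eventually treated, which gives (b). □

### 3.2. Two-way recurrences

At stage $t$ we work with scalars and with vectors in $\mathbb R^t$, under the Euclidean norm. The basis is $e_0,\dots,e_{t-1}$, and $e_j=0$ for other $j$. A *formula* is a finite expression, the same for all $t$, built from its arguments using:

1. continuous functions of scalars;
2. sums, scalar multiples and inner products of vectors;
3. coordinatewise application of a continuous function that vanishes near zero;
4. two fixed maps, defined in Section 3.4, with $\mathrm{up}(e_j)=e_{j+1}$ and $\mathrm{down}(e_j)=e_{j-1}$ for $0\le j<t$;
5. the vector $e_{t-1}$ and an input scalar $0\le\iota_t\le1$.

A *recurrence* has finitely many registers. Each *forward* register holds a vector, and each *backward* register holds a vector or a scalar. Each register $r$ has a formula $F^r$. We divide each formula by the larger of 1 and its norm, so that its values have norm at most 1. This division will have no effect on the runs analyzed below.

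Given values $c_t^r$ for all $t\ge0$, let $F_t^r$ be the value of $F^r$ on the forward registers of stage $t-1$ and the backward registers of stage $t+1$. Vectors of stage $t-1$ are padded with a zero, and vectors of stage $t+1$ lose their last coordinate. At stage 0 all vectors are zero. The values form a *δ-run* if
$$\|c_t^r-F_t^r\|\le\delta\qquad\text{for all $r$ and $t$.}$$

We say that the input *encodes $k$* if $\iota_t\ge2/3$ for $2\le t\le k+1$ and $\iota_{k+2}\le1/3$.

### 3.3. A recurrence that predicts outputs

From now on, $\delta=1/100$.

**Lemma 2** *There is a recurrence, with a backward vector register $z$ and a backward scalar register ζ, for which the following holds. From $k$ one can compute stages $k\le T_0<T_1<\cdots$ such that, in every δ-run whose input encodes $k$:*

*(a) some coordinate of $c^z_{T_n}$ exceeds $2/3$;*

*(b) every position $j$ at which $c^z_{T_n}$ exceeds δ lies in $[0,m_n]$, and satisfies $\ell_n(j)=b$ if program $k+n$ outputs $b$;*

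*(c) if program $k$ outputs $b$, then $F_t^\zeta=b$ for all $t\le T_0$.*

**Proof:** Write $a_+=\max(a,0)$, $\mathrm{cl}(a)=\min(1,a_+)$ and $\theta(a)=\mathrm{cl}(3a-1)$.

*Forward registers.* These simulate a counter machine, with one register for each counter and one for each program line. A counter with value $j$ is represented by $e_j$. The register of the current line holds $e_0$, and the other line registers hold 0.

The formulas first apply θ coordinatewise to the forward registers. If each register is within δ of the representation of a configuration, this recovers the representation exactly. The squared norm $\chi_q$ of the register of line $q$ then indicates whether $q$ is current, and the sum of the line registers is $e_0$.

Each new value is the sum over $q$ of $\chi_q$ times the value prescribed by line $q$. Increments use up, decrements use down, the zero test of a counter $C$ is $1-\|\mathrm{down}(C)\|^2$, and the input bit is $\theta(\iota_t)$. To start the machine, we add $(1-\sum_q\chi_q)e_{t-1}$ to every counter and to the register of the first line.

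At stage 1 the forward arguments are zero, so the formulas give the initial configuration. By induction, at stage $t\ge1$ they give exactly the configuration after $t-1$ steps. Its counters are at most $t-1$, so they fit in $\mathbb R^t$. The first line increments a counter for as long as the input bit is 1, and thereby reads $k$. The input is not read again.

Some lines are marked *move*, *tidy* or *report*. The configuration of stage $t-1$ determines the *instruction* of stage $t$. It is $\mathrm{move}(i,j)$, $\mathrm{tidy}(j)$ or report if the current line is so marked, with arguments taken from designated counters. Otherwise the stage is idle. Formulas can select among these cases using the $\chi_q$.

*Backward registers.* Let $\mathrm{unit}(v)=v/\max(\|v\|,1/3)$. Apply $a\mapsto(a-1/10)_+$ coordinatewise to the argument $z$ to get $u'$, and put
$$u=\mathrm{unit}\big(u'+(1-2\|u'\|)_+\,e_0\big).$$
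Here $e_0$ is the sum of the cleaned line registers. For $t\ge2$, the vector in parentheses has norm at least $\max(\|u'\|,1-2\|u'\|)\ge1/3$. So $u$ is a nonnegative unit vector.

The formula for $z$ is $\mathrm{unit}(v)$, where $v$ depends on the instruction.

- For idle and report, $v=u$.
- For $\mathrm{move}(i,j)$, $v=u+u_i(e_j-e_i)$.
- For $\mathrm{tidy}(j)$, let $w$ be $u$ with coordinates $j-1,j,j+1$ set to zero, and let $\mu=\|w\|$. Then
$$v=(u-w)+\theta(\mu)\,w+\mathrm{cl}(3\mu)\,u_j\,(e_{j-1}-e_j).\tag{1}$$

These are formulas, because the basis vectors involved come from the counters and the coordinates are inner products.

In each case $v\ge0$ and $\|v\|\ge1/3$. This is clear except for tidy with $\mu<2/3$. In that case coordinates $j-1,j,j+1$ of $v$ have the same sum as those of $u$, which exceeds $2/3$. Thus, for $t\ge2$, the value $Z_t=F_t^z$ is a nonnegative unit vector.

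The formula for ζ is $\langle u,e_1\rangle$ at a report stage and $\theta(\zeta)$ at every other stage.

*The schedule.* Block $n$ consists of stages $T_n,\dots,T_{n+1}-1$. Write $m=m_{n+1}$. Listed in order of *decreasing* time, and with any number of idle stages between them, its instructions are:

1. $\mathrm{move}(j,\,j+m+1)$ for $j=0,\dots,m$;
2. $\mathrm{move}(j+m+1,\,p_n(j))$ for $j=0,\dots,m$;
3. $\mathrm{tidy}(j)$ for $j=m_n,m_n-1,\dots,2$.

Stage $T_0$ is the only report stage, and the stages $T_n$ with $n>0$ are idle. By Lemma 1, a counter machine can compute each list and issue it in reverse. It first waits long enough that $T_n>2m_{n+1}+1$. The stages $T_n$ are computed by simulating the machine.

*Analysis.* We now follow the stages in decreasing order, and "before" and "after" refer to that order. Since $\delta<1/10$, at each stage $t\ge2$ we have
$$\operatorname{supp}u\subseteq\operatorname{supp}Z_{t+1}\cup\{0\}.$$
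Suppose that $\operatorname{supp}Z_{t+1}$ has at most two elements, all less than $t$. Then some coordinate of $Z_{t+1}$ is at least $1/\sqrt2$, so $\|u'\|>1/2$ and
$$\operatorname{supp}u\subseteq\operatorname{supp}Z_{t+1}.\tag{2}$$
Call a vector *narrow* if its support lies in two consecutive positions.

*Claim A. After the moves of block $n$, the support lies in $[0,m_n]$.*

Let $j>m_n$, and choose $n'\ge n$ with $m_{n'}<j\le m_{n'+1}$. Step 1 of block $n'$ removes $j$ from the support. A position can enter the support only as position 0, as the destination of a move, or as $i-1$ in $\mathrm{tidy}(i)$. In blocks $n',\dots,n$, all such positions are at most $m_{n'}$, except for the destinations in step 1. Each of those is emptied in step 2 of the same block. Hence $j$ is not in the support after the moves of block $n$.

*Claim B. $Z_{T_n}$ is narrow and supported in $[0,m_n]$.*

First, if $u$ is narrow, then tidy gives $\operatorname{supp}v\subseteq\operatorname{supp}u$. Indeed, either $u_j=0$ or $\mu=0$, so the last term of (1) vanishes.

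Next, suppose that $\operatorname{supp}u\subseteq[0,j]$ and the instruction is $\mathrm{tidy}(j)$. If $\mu\le1/3$, then $\theta(\mu)=0$ and $v$ is supported in $\{j-1,j\}$. If $\mu>1/3$, then $\mathrm{cl}(3\mu)=1$ and $v$ is supported in $[0,j-1]$.

By Claim A, the support lies in $[0,m_n]$ when step 3 begins, and it remains there. Passing from $Z_{t+1}$ to $u$ preserves narrowness, by (2), and preserves support in $[0,j]$. By induction, just before $\mathrm{tidy}(j)$ the vector is narrow or supported in $[0,j]$. At the end it is narrow or supported in $[0,1]$, so it is narrow.

*Claim C. $\operatorname{supp}Z_{T_n}\subseteq p_n(\operatorname{supp}Z_{T_{n+1}})$.*

By Claim B, block $n$ starts with a narrow vector supported in $[0,m_{n+1}]$. Moves do not increase the size of the support, and all positions used are less than $T_n$. So (2) applies throughout the moves, and each surviving position $j$ is carried to $p_n(j)$. The result is narrow by Lemma 1(a). The remaining stages can only shrink its support.

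Claims B and C and Lemma 1(b) show that $\ell_n=b$ on $\operatorname{supp}Z_{T_n}$ whenever program $k+n$ outputs $b$. Since $\|c^z_{T_n}-Z_{T_n}\|\le\delta$, parts (a) and (b) follow.

If program $k$ outputs $b$, then $u=Z_{T_0}=e_b$ at the report stage, so $F^\zeta_{T_0}=b$. For $t<T_0$, downward induction gives $F^\zeta_t=\theta(c^\zeta_{t+1})=b$. □

### 3.4. Computing with conditional expectations

We now define the observations. Let $\xi_t,\eta_t$, for $t\ge0$, be independent fair coins with values $\pm1$. Let π give probability $1/5$ to the value $2$ and $4/5$ to the value $-1/2$. It has mean 0 and variance 1, and both values satisfy
$$x^2=1+\tfrac32x.\tag{3}$$
Fix a rational ρ with $0<\rho<1/4$. After stage $t$, agent 1 observes $x_t$ and agent 2 observes $y_t$. Given the coins, all observations are independent, with
$$\Pr[x_t=x]=\pi(x)\big(1+\rho x(\eta_t+\xi_{t+1})\big),\qquad \Pr[y_t=y]=\pi(y)\big(1+\rho y(\eta_t+\tfrac12\xi_t)\big).\tag{4}$$
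These probabilities are positive. Taken alone, each agent's observations are independent with law π.

At stage $t$, let $\mathcal H_1$ and $\mathcal H_2$ be the $L^2$ spaces of functions of $x_{<t}$ and of $y_{<t}$. The monomials $x_S=\prod_{j\in S}x_j$ form an orthonormal basis of $\mathcal H_1$, and likewise the $y_S$ for $\mathcal H_2$. We identify scalars with constant functions, and $c\in\mathbb R^t$ with the linear form $\sum_jc_jx_j$ or $\sum_jc_jy_j$.

We use three operators from $\mathcal H_1$ to $\mathcal H_2$:

- $K$ is conditional expectation given $y_{<t}$, so $K^*$ is conditional expectation given $x_{<t}$;
- $E$ sends a function to its mean;
- $L$ sends $e_j$ to $e_j+\frac12e_{j+1}$, and vanishes on monomials of degree other than one.

Conditioning on the coins sends $x_S$ and $y_S$ to
$$\rho^{|S|}\prod_{j\in S}(\eta_j+\xi_{j+1})\qquad\text{and}\qquad\rho^{|S|}\prod_{j\in S}(\eta_j+\tfrac12\xi_j).$$
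Each of these two families is orthogonal. Their members have norm at most $(\sqrt2\rho)^{|S|}$ and are homogeneous multilinear polynomials of degree $|S|$ in the coins. By conditional independence, $\langle Kf,g\rangle$ is the inner product of the images of $f$ and $g$. Hence $K$ preserves degree, has norm at most $(2\rho^2)^d$ in degree $d$, and equals $\rho^2L$ in degree one. Considering each degree separately gives, for all $t$,
$$\|K-E\|\le2\rho^2,\qquad\|\rho^{-2}(K-KK^*K)-L\|\le4\rho^2.\tag{5}$$

Let $\phi_1(a)=a(2a-1)$ and $\phi_2(a)=4a(1-a)$ act coordinatewise. On the values $0,\frac12,1$, the first is the indicator of 1 and the second is the indicator of $\frac12$. So the maps
$$\mathrm{up}(c)=\phi_1(L^*\phi_2(Lc)),\qquad\mathrm{down}(c)=\phi_2(L^*\phi_1(Lc))$$
act on basis vectors as required in Section 3.2.

A *circuit* is a finite acyclic network whose wires carry elements of $\mathcal H_1$ or $\mathcal H_2$. Its gates are:

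- the operators $E$, $L$ and their adjoints;
- the constants $x_{t-1}$ (zero if $t=0$) and $\iota_t$, in $\mathcal H_1$;
- globally Lipschitz functions, rational at rational points, applied pointwise to wires in the same space.

Circuits do not depend on ρ. Let Π denote orthogonal projection onto the linear forms. An input $W\in\mathcal H_1$ *represents* the vector $\Pi W$, or the scalar $\mathbb EW$, according to the type of the argument.

**Lemma 3** *For every formula $F$ and all $B,\gamma>0$, there is a circuit with the following property. For all $t$, all $\iota_t$ and all inputs of norm at most $B$, its output in $\mathcal H_1$ is within γ of the value of $F$ on the arguments represented. Its inputs are read only by $E$ and $L$ gates.*

**Proof:** Call a map *realizable* if, on each bounded set and uniformly in $t$ and $\iota_t$, it is bounded, uniformly continuous, and a uniform limit of circuits. Realizable maps are closed under uniform limits on bounded sets. They are also closed under composition: approximate the outer map on a slightly larger ball, and use its uniform continuity to absorb the error in the inner map.

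We extend each operation to arbitrary functions by first applying Π or the mean to its arguments. It suffices to realize the operations so extended.

The mean is $E^*E$. On linear forms, $L$ is the identity plus half a shift, so the spectrum of $L^*L$ there lies between $1/4$ and $9/4$. Therefore
$$\big\|I-(I-\tfrac49L^*L)^N-\Pi\big\|\le(8/9)^N.$$
This realizes Π. The polynomial has no constant term, so it reads its argument only through $L$, which gives the last assertion of the lemma. On $\mathcal H_2$ we use $LL^*$ in the same way.

Sums are gates. A continuous function of scalars is, on bounded sets, a uniform limit of pointwise gates.

Let $f$ and $g$ each be a constant or a linear form. By Hoeffding's inequality, $\|f\|_8\le C\|f\|_2$ for an absolute constant $C$. So $(f,g)\mapsto fg$ is a bounded bilinear map into $L^2$. If $f_M$ is $f$ clipped to absolute value at most $M$, then $\|f-f_M\|_4^4\le\|f\|_8^8/M^4$. Hence the gates $f_Mg_M$ converge to $fg$ uniformly on bounded sets.

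Products are thus realizable, and this gives scalar multiples. For linear forms, the mean of $fg$ is their inner product, and by (3), $\frac23\Pi(fg)$ is their coordinatewise product. We obtain all coordinatewise polynomials without constant term, and hence up and down.

Finally, let ψ be continuous and vanish near zero. On any bounded interval and for any $\gamma'>0$, there is a polynomial $q$ with $|\psi(a)-aq(a)|\le\gamma'|a|$. Applied coordinatewise to $c$, the error has norm at most $\gamma'\|c\|$, whatever the dimension. □

### 3.5. From circuits to games

A *clock* is a finite Markov chain with positive rational transition probabilities, an initial state, and a set of marked states. It defines the input $\iota_t$ as the probability of being in a marked state at stage $t$.

**Lemma 4** *For every recurrence there are finite action sets, a rational $\varepsilon_0>0$, and rational-valued functions $g^r$ of agent 1's action, for which the following holds. From any clock one can construct a rational positive POSG with these actions, the observations (4), and rewards between $0$ and $1/10$. For every β and every stagewise $\varepsilon_0\beta$-equilibrium of this game, the values*
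$$c_t^r=\big(\mathbb E[g^r(a_{1,t})\,x_j]\big)_{j<t}\ \text{ for vectors},\qquad c_t^r=\mathbb E\,g^r(a_{1,t})\ \text{ for scalars}\tag{6}$$
*form a δ-run. Moreover, $\|g^r(a_{1,t})-F_t^r\|_2\le\delta$ for all $r$ and $t$.*

**Proof:** *The circuit.* Choose an integer $B\ge1$ such that clipping at $\pm B$ changes any linear form of norm at most 1 by at most $\delta/4$. Take circuits from Lemma 3 for all the $F^r$, with accuracy $\delta/4$, and clip their outputs at $\pm B$.

Now replace $E$ by $K$ and $L$ by $\rho^{-2}(K-KK^*K)$, and likewise for the adjoints. There are finitely many gates, and they are Lipschitz uniformly in $t$. By (5), we can fix ρ so small that the outputs change by at most $\delta/4$. The resulting circuit has accuracy $3\delta/4$ on inputs of norm at most $B$, and reads its inputs only through $K$ gates.

*Actions.* Call the $K$ gates, the $K^*$ gates and the two constants *forecasts*. A forecast belongs to agent $i$ if its value lies in $\mathcal H_i$. An action of agent $i$ assigns a number to each of its forecasts. By evaluating the pointwise gates, the action assigns a number to every wire in $\mathcal H_i$ other than the inputs. Let $g^r(a_1)$ be the number assigned to output $r$, so that $|g^r|\le B$.

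Each forecast $h$ has a *target* $Y_{h,t}$ at stage $t$, given in Table 1. We fix an arbitrary joint action for stage $-1$.

| Forecast | Target at stage $t$ |
|---|---|
| $K$ or $K^*$ of an internal wire | that wire, under the other agent's stage-$t$ action |
| $K$ of the input for forward register $r$ | $g^r(a_{1,t-1})$ |
| $K$ of the input for backward register $r$ | $g^r(a_{1,t+1})$ |
| the constant $x_{t-1}$ | $\xi_t/\rho$ |
| the constant $\iota_t$ | 1 if the clock is marked, and 0 otherwise |

*Table 1. Forecasts and their targets.*

Proceeding along the acyclic circuit, choose for each forecast a bounded interval containing all possible values of its target. Restrict the forecast to a rational grid of mesh at most γ in this interval. The rational number γ is chosen below.

*States and rewards.* The owner of $h$ suffers the loss $(a_{h,t}-Y_{h,t})^2$. It is charged at stage $t+1$ for the third row of Table 1, and at stage $t$ otherwise. The total charged to agent $i$ at stage $t$ is a function $\lambda_i$ of $\xi_t$, the clock, $\vec a_{t-1}$ and $\vec a_t$.

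The state consists of $\xi_t$, the state of the clock, and a record $\hat a$. The clock runs independently of everything else. The record equals $\vec a_{t-1}$ with probability $1/2$, and is otherwise a uniformly random joint action. Together with (4), this defines a positive POSG.

Suppressing the other arguments, put
$$\tilde\lambda_i(\hat a)=2\lambda_i(\hat a)-\operatorname{avg}_{\vec a'}\lambda_i(\vec a').$$
Its expectation over the noise in the record is $\lambda_i(\vec a_{t-1})$. Set $R_i=1/20-\kappa\tilde\lambda_i$, where $\kappa>0$ is rational and small enough that $0\le R_i\le1/10$. Let $\varepsilon_0=\kappa\gamma^2$.

*Incentives.* Observations do not depend on actions, so neither agent can influence the other's behavior. Let $f_{h,t}$ be the expectation of $Y_{h,t}$ given the first $t$ observations of the owner of $h$. Given these observations, $a_{h,t}$ and $Y_{h,t}$ are independent. Hence
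$$\mathbb E(a_{h,t}-Y_{h,t})^2=\mathbb E(a_{h,t}-f_{h,t})^2+\mathbb E(f_{h,t}-Y_{h,t})^2.$$

The owner can deviate by replacing $a_{h,t}$ with the grid point nearest to $f_{h,t}$, and then continuing as if it had not done so. None of its targets depends on its own actions, so no other term of its loss changes. Discounted to stage $t$, the term that changes has weight κ or κβ. In a stagewise $\varepsilon_0\beta$-equilibrium, therefore,
$$\mathbb E(a_{h,t}-f_{h,t})^2\le\gamma^2+\varepsilon_0/\kappa=2\gamma^2.\tag{7}$$

*The run.* Evaluate the circuit exactly at stage $t$. Use the input $\mathbb E[g^r(a_{1,t-1})\mid x_{<t}]$ for a forward register and $\mathbb E[g^r(a_{1,t+1})\mid x_{<t}]$ for a backward register. These inputs have norm at most $B$. They represent $c^r_{t-1}$ and $c^r_{t+1}$, padded or truncated as in Section 3.2. So output $r$ is within $3\delta/4$ of $F_t^r$.

We compare this evaluation with the numbers assigned to the wires by the stage-$t$ actions.

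- For a gate reading an input, $f_{h,t}$ is the exact value of the gate. This is because $x_t$ is independent of $(x_{<t},y_{<t})$, so that $a_{1,t\pm1}$ is independent of $y_{<t}$ given $x_{<t}$.
- For the constants, $f_{h,t}$ is again exact. The clock is independent of the observations, and (4) gives $\mathbb E[\xi_t\mid x_{<t}]=\rho x_{t-1}$.
- For any other forecast, the error of $f_{h,t}$ is at most the error of the wire it reads, since conditional expectation is a contraction in $L^2$.

Each forecast adds an error of at most $\sqrt2\gamma$, by (7), and pointwise gates are Lipschitz. By induction, every wire has error at most $C'\gamma$, where $C'$ depends only on the circuit.

Choose $\gamma\le\delta/(4C')$. Then $\|g^r(a_{1,t})-F^r_t\|_2\le\delta$. Projecting onto linear forms or constants gives $\|c_t^r-F_t^r\|\le\delta$. None of the constants depends on the clock or on β. □

### 3.6. Solving infinite-horizon POSGs

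Apply Lemma 4 to the recurrence of Lemma 2. For $k\ge0$, use a clock with states $0,\dots,k+2$, starting at 0, in which all states but the last are marked. With probability $1/(3k+6)$ it jumps to a uniformly random state. Otherwise it advances by one, or stays if it is in the last state. With probability at least $2/3$ it makes no jump in its first $k+2$ transitions. So its input encodes $k$.

Add $\frac9{10}\mathrm{cl}(g^\zeta(a_1))$ to the reward of agent 2. This changes no regret, because agent 2 cannot influence agent 1's actions. Call the resulting game $G_k$.

**Theorem 1** *The game $G_0$ is a rational positive POSG with two agents and two observations per agent. For every $\beta\in(0,1)$, agent 1's strategy in any stagewise $\varepsilon_0\beta$-equilibrium of $G_0$ computes a separator. In particular, no such equilibrium is computable.*

**Proof:** Given $n$, compute $T_n$ and $\ell_n$. By (6), each coordinate of $c^z_{T_n}$ is a known finite rational combination of entries of agent 1's plan. Approximate every coordinate to within $1/10$.

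By Lemma 2(a), the estimate exceeds $1/2$ at some position $j$. The true value at that position exceeds δ. Return $\ell_n(j)$. By Lemma 2(b), this is defined, and it equals $b$ if program $n$ outputs $b$. □

The result does not rest on exact ties. Changing every reward by at most $\varepsilon_0\beta(1-\beta)/4$ changes each regret by at most $\varepsilon_0\beta/2$. So the theorem holds, with half the tolerance, for all nearby reward functions.

The next result matches the lower bound. It also shows that an approximate solution of this one game suffices to solve every rational game exactly.

**Corollary 1** *For rational β, an oracle computes a stagewise $\varepsilon_0\beta$-equilibrium of $G_0$ if and only if it has PA degree. Any such oracle computes an exact Nash equilibrium of every rational POSG with a rational discount factor.*

**Proof:** Necessity is Theorem 1. In a rational game with rational discount factor, each $V_i$ is a computable function of the plans. By continuity, a profile is a Nash equilibrium if and only if no agent gains from a pure strategy that plays a fixed action after finitely many stages. These strategies can be listed. So the Nash equilibria form a nonempty effectively closed set, and every oracle of PA degree computes one. □

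A stochastic finite-state controller with real probabilities need not be computable, so it requires a separate argument.

**Corollary 2** *In no stagewise $\varepsilon_0\beta$-equilibrium of $G_0$ does agent 1 use a finite-state controller, even one with arbitrary real action and transition probabilities.*

**Proof:** Suppose that the controller has $N$ nodes, and fix $n$. Let $r$ be the counter holding the first argument of move. Agent 1's later observations are independent of $x_{<n}$. So for $t\ge n$, the first $n$ coordinates of $c^r_t$ lie in the span $U\subseteq\mathbb R^n$ of the $N$ vectors
$$\big(\mathbb E[x_j\mathbf 1\{\text{the node at stage $n$ is }q\}]\big)_{j<n}.$$
The counter takes every value at arbitrarily late stages. Hence each of $e_0,\dots,e_{n-1}$ is within δ of $U$. Summing the squared norms of their projections onto $U$ gives $N\ge\dim U\ge n(1-\delta^2)$. This fails for large $n$. □

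One might still hope to compute the value of a solution, or its first action, without producing whole strategies. This is also impossible.

**Theorem 2** *Fix $\beta\in(0,1)$. No algorithm performs either of the following tasks on all rational positive two-agent POSGs, even with the action and observation sets fixed to those of $G_0$:*

*(a) return a rational number within $1/3$ of $(1-\beta)V_2(\sigma)$ for some stagewise $\varepsilon_0\beta$-equilibrium σ;*

*(b) return a rational distribution within total variation distance $1/3$ of agent 1's first mixed action in some such equilibrium.*

**Proof:** Suppose that program $k$ outputs $b$, and let σ be a stagewise $\varepsilon_0\beta$-equilibrium of $G_k$. By Lemmas 2(c) and 4,
$$\mathbb E\,|\mathrm{cl}(g^\zeta(a_{1,t}))-b|\le1/100\qquad\text{for all }t\le k.\tag{8}$$
Let $k$ be large enough that $\beta^k\le1/20$. If $b=1$, then $(1-\beta)V_2(\sigma)\ge0.9\cdot0.99\cdot0.95>5/6$. If $b=0$, then $(1-\beta)V_2(\sigma)\le0.1+0.9(0.01+0.05)<1/6$.

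Comparing an answer to (a) with $1/2$ therefore gives a total computable function of $k$. After finitely many corrections it is a separator, which is impossible.

For (b), compare with $1/2$ the expectation of $\mathrm{cl}(g^\zeta)$ under the returned distribution. By (8) with $t=0$, this again gives a computable separator. □

## 4. Special cases

The guarantee ruled out by Theorem 1 can be met in the cooperative and zero-sum cases. In general it can be met at almost all stages. The proofs use the standard ideas of rolling horizons and regularization.

**Theorem 3** *Consider a rational POSG with a rational discount factor, and let $\varepsilon>0$ be rational.*

*(a) If all agents have the same reward function, there is a computable stagewise ε-equilibrium.*

*(b) If there are two agents and $R_1+R_2$ is constant, there is a computable stagewise ε-equilibrium.*

*(c) In every case, there is a computable profile whose regret exceeds ε only on a set of stages of density zero.*

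**Proof:** (a) Suppose that deterministic decision rules have been fixed for the stages before $t$. Let $V_t^*$ be the best expected continuation value of the team, discounted to stage $t$. Truncation computes it to any precision. So we can find deterministic rules for stage $t$ whose expected reward $\bar R_t$ satisfies
$$\bar R_t+\beta V^*_{t+1}\ge V_t^*-\varepsilon(1-\beta).$$
Summing these inequalities with discounting shows that the resulting profile earns at least $V_t^*-\varepsilon$ from each stage $t$. No deviation from that stage earns more than $V_t^*$.

(b) For a plan $\sigma_i$, let $Q_i(\sigma_i)=\varepsilon(1-\beta)\sum_t\beta^tq_t$, where $q_t$ is the mean square of the stage-$t$ entries. The function $V_1-Q_1+Q_2$ is continuous, strictly concave in the first plan and strictly convex in the second. So it has a saddle point [10], and only one.

The saddle condition can be tested against a computable dense list of plans, so it defines an effectively closed set. Hence the saddle point is computable. A deviation from stage $t$ changes $Q_i$ by at most $\varepsilon\beta^t$, and therefore raises $V_i$ by at most $\varepsilon\beta^t$.

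(c) Divide time into blocks of lengths $1,2,3,\dots$. Given the earlier play, each block is a finite game with perfect recall. In each block in turn, compute a Nash equilibrium with algebraic probabilities, using the decidability of real closed fields.

A deviation that begins $H$ stages before the end of a block gains nothing within the block. It gains at most $\beta^H/(1-\beta)$ afterward. So the regret exceeds ε at only a bounded number of stages per block. □

## 5. Future work

### 5.1. Eventual equilibrium

Our proof uses the regret bound at all stages, including the early stages that start the counter machine. Theorem 3(c) excuses infinitely many stages. Between the two is the question of whether every POSG has a computable profile with small regret at all *sufficiently late* stages. A counterexample would show that no computable learning process converges to equilibrium play in that game.

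### 5.2. Smaller and more robust examples

The action sets of $G_0$ are very large and $\varepsilon_0$ is very small. We have not tried to optimize either. It would be useful to know whether two actions per agent suffice. It is also open whether the result survives small perturbations of the transition and observation probabilities, which could allow the agents to signal to each other.

## 6. Conclusion

We have constructed a finite general-sum POSG, with positive probabilities and binary observations, in which every sufficiently accurate stagewise equilibrium is uncomputable for every discount factor. In cooperative and zero-sum games, discounting allows an algorithm to remain nearly rational forever. In general-sum games, equilibrium incentives can carry information back from arbitrarily distant stages without loss. An infinite-horizon extension of multi-agent dynamic programming must therefore restrict the class of games or accept a weaker guarantee than approximate equilibrium at every stage.
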